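\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\diag}{\mathrm{diag}}
\DeclareMathOperator*{\E}{\mathbf E}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\allowdisplaybreaks

\title{Optimal SQ Lower Bounds for Learning Bounded Covariance GMMs}
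\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Statistical Query (SQ) complexity of mixtures of $k$ Gaussians on $\R^d$ with weights at least $0.99/k$, covariances bounded by the identity, and means at pairwise distance at least $\Delta$. For $\Delta=k^\eps$ and a common covariance, Diakonikolas, Kane, Pittas and Zarifis proved a lower bound of $d^{\Omega(1/\eps)}e^{-O(\Delta^2)}$, with exponent about $1/(260\eps)$.

In their setting, we raise the exponent to $\lceil 1/(2\eps)\rceil$ and remove the exponential loss. We also show that the exponent is $\Theta(\log k/\log(\Delta^2/\log k))$ whenever $\sqrt{\log k}\ll\Delta\ll\sqrt k$. This gives a tight $d^{\Omega(\log k)}$ bound at the statistical threshold for clustering.

When the covariances may differ, even by a factor of only $1+k^{-\Omega(1)}$, we determine the exponent of learning exactly. Unless $1/\eps$ is itself an even integer, it is the smallest even integer larger than $1/\eps$.
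\end{abstract}

\section{Introduction}

A Gaussian mixture model (GMM) is a distribution $P=\sum_i w_i\cN(\mu_i,\Sigma_i)$ on $\R^d$. If the means are far apart and no weight is small, then polynomially many samples identify the components. This paper concerns the computational cost of finding them, as a function of the separation.

Let $\cG(d,k,\Delta)$ be the class of GMMs on $\R^d$ with between $2$ and $k$ components such that (a) $w_i\ge0.99/k$, (b) $\Sigma_i\preceq I$, and (c) $\|\mu_i-\mu_j\|\ge\Delta$ for $i\ne j$. For $\Delta=k^\eps$, the sum-of-squares algorithms of \cite{HL18,KSS18} learn this class from moments of degree $O(1/\eps)$, so the exponent of $d$ in their complexity grows as $\eps$ decreases. If every covariance is exactly $I$, polynomial time suffices down to separation $\log^{1/2+c}k$ \cite{LL22}.

Diakonikolas, Kane, Pittas and Zarifis \cite{DKPZ23} showed that the growth of the exponent cannot be avoided by Statistical Query (SQ) algorithms, even for a common covariance. By their Theorem~3.1, distinguishing such a mixture from $\cN(0,I)$ takes either $2^{d^{\Omega(1)}}$ queries or an oracle of strength $d^{\Omega(1/\eps)}e^{-O(\Delta^2)}$. Their proof gives an exponent of about $1/(260\eps)$, and their hypotheses require $\Delta\gtrsim\log k/\log\log k$. The later general theorem of \cite{DKRS23}, applied to the same instances, removes the exponential factor and gives an exponent of about $1/(52\eps)$ for large $d$. A $d^{\Omega(\log k)}$ bound is known for equally weighted mixtures with collinear means \cite{DKKLP25}, but those means are not separated in the sense of (c).

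These results do not determine the exponent for fixed $\eps$, and near $\Delta=\sqrt{\log k}$ they do not determine its order of growth. We ask:
\begin{center}
\emph{What is the exponent of $d$ in the SQ complexity of\\ bounded covariance GMMs with separation $\Delta$?}
\end{center}

\subsection{Our Results}

\paragraph{SQ Model Basics}
An SQ algorithm \cite{Kea98,FGR13} sees its input distribution only through adaptive calls to the following oracle.

\begin{definition}[VSTAT Oracle]
Let $n\ge1$. Given $f:\R^d\to[0,1]$, the oracle $\VSTAT(n)$ for $P$ may return any number within $\max\{1/n,\sqrt{\Var_P[f]/n}\}$ of $\E_P[f]$.
\end{definition}

An algorithm must succeed with probability $2/3$ against every valid oracle. \emph{Testing} means distinguishing the mixture from $\cN(0,I)$. \emph{Learning the means} means producing at most $k$ vectors such that every $\mu_i$ is within $\Delta/4$ of one of them. Informally, a task has \emph{exponent} $t$ if, as $d\to\infty$, polynomially many queries with $n=d^{t+o(1)}$ suffice, while any $2^{d^{o(1)}}$ queries require $n\ge d^{t-o(1)}$.

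\paragraph{Common Covariance}
The first result strengthens the main theorem of \cite{DKPZ23} in its own setting. The formal lower bound is Theorem~\ref{thm:common}.

\begin{theorem}[Common Covariance, Informal]\label{thm:common-inf}
Let $C\sqrt{\log k}\le\Delta\le\sqrt k/C$ for a large constant $C$. An algorithm that tests the common covariance mixtures in $\cG(d,k,\Delta)$ with $q$ queries to $\VSTAT(n)$ needs
\[
n\ \ge\ \left(\frac{d}{C\Delta^8\log^6(qd)}\right)^{t},\qquad\text{where}\quad t=\Omega\left(\frac{\log k}{\log(\Delta^2/\log k)}\right).
\]
This exponent is optimal up to a constant factor throughout the range. If $\Delta=k^\eps$ for a fixed $\eps\in(0,1/2)$ and $k$ is large, one can take $t=\lceil1/(2\eps)\rceil$.
\end{theorem}

For example, at $\Delta=C\sqrt{\log k}$ and $d\ge\log^{C}k$, an SQ algorithm needs $2^{d^{\Omega(1)}}$ queries or the oracle $\VSTAT(d^{\Omega(\log k)})$.

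\paragraph{The Exact Exponent}
For the full class $\cG(d,k,k^\eps)$ our upper and lower bounds meet. The formal statements are Theorems~\ref{thm:exact} and~\ref{thm:learn}.

\begin{theorem}[Exact Exponent, Informal]\label{thm:exact-inf}
Fix an even $t\ge4$ and $\eps$ with $1/t<\eps<1/(t-2)$, and let $k$ be large. Consider learning the means of mixtures in $\cG(d,k,k^\eps)$ whose means have norm at most $k$.
\begin{enumerate}[label=(\roman*)]
\item An algorithm making $q$ queries to $\VSTAT(n)$ needs $n=\Omega_t\big(d^{\,t}/(k^{16}\log^{6t}(qd))\big)$. This holds even if $(1-k^{-c})I\preceq\Sigma_i\preceq I$ for all $i$, where $c=c(\eps)>0$.
\item It suffices to make $k^{O(t)}d^{\,t}$ queries to $\VSTAT\big(k^{O(t)}(d\log d)^t\big)$.
\end{enumerate}
\end{theorem}

Thus the exponent is a step function of $\eps$, with jumps at the separations $k^{1/4},k^{1/6},k^{1/8},\dots$. Both lower bounds also apply to density estimation.

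We add three remarks on scope. First, the covariances in Theorem~\ref{thm:exact-inf}(i) are nearly but not exactly equal, and the reference distribution in its proof is a scale mixture rather than $\cN(0,I)$. Second, for testing with an exactly common covariance we obtain the exact exponent when $t\in\{4,6\}$ (Proposition~\ref{prop:small}). In particular it is $4$ at separation $c\sqrt k$, where \cite{DKPZ23} prove a nearly quadratic bound. For $t\ge8$ we only place that exponent between $t/2$ and $t$. Third, all bounds concern the parameter of the oracle. For tensor problems this parameter can exceed the number of samples needed by algorithms outside the SQ model \cite{DH21}, and we do not claim the same exponents for low-degree tests.

\subsection{Overview of Techniques}

The standard approach \cite{DKS17,DKPZ21}, used in \cite{DKPZ23}, matches $t-1$ Gaussian moments in a hidden $m$-dimensional subspace, where $m\approx\Delta^2$. By itself this cannot give an exponent above $t/2$, because one query can read the trace of the $t$-th moment tensor (see \cite{DKRS23}). We also match the partial traces of higher moments: the expectation of $\|x\|^{2i}h(x)$, for $h$ harmonic of degree $\ell$, must be correct whenever $i+\ell<t$. In effect, $\|x\|^2$ counts as a variable of degree one. Section~\ref{sec:generic} shows that this gives exponent $t$.

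Several ingredients of that section come from earlier work. High moments over a random rotation are used in \cite{DKRS23}. The role of traces, and hypercontractivity in the hidden parameter, appear in the tensor PCA bounds of Dudeja and Hsu \cite{DH21}. Spherical harmonics give second-moment SQ bounds for index models in \cite{JKMS25,LM26}.

For Theorem~\ref{thm:common-inf} we reweight random Gaussian points, as in \cite{DKPZ23}. The new constraints add only one variable to the $m$ already present, so they cost almost nothing. An $\eps$-net argument shows that $(Cm/t)^{t-1}$ points suffice, in place of the $m^{13t}$ used there.

Theorem~\ref{thm:exact-inf} allows only $k=O(m^{t/2-1})$ components, far fewer than the number of constraints. With a common covariance this would call for designs of optimal order, which to our knowledge are not known for general $t$ (see \cite{Dil25,ABPR26}). BCH codes do give $(t-1)$-wise independent signs on a sample space of the right size, and Kuperberg \cite{Kup06} built cubature formulas from linear images of such signs. But a weighted sum of signs has negative fourth cumulant, so it cannot imitate a Gaussian. We let the \emph{variance} of each coordinate be an affine function of the signs too. Then all cumulants up to any fixed degree can be cancelled, while a moment of degree $j$ still has degree at most $j$ in the signs.

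The traces raise a second difficulty: the squared norm of a mean has degree two in the signs, but must count as degree one. We cancel it by a small isotropic change of the covariance, whose law depends on the signs. The cancellation is exact for $i+\ell=t-1$. For $i+\ell=t-1-j$ it leaves at most $j$ offending factors, which is exactly what $(t-1)$-wise independence can absorb.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Hermite Analysis}

\paragraph{Basic Notation}
We write $\cN_d=\cN(0,I_d)$, $\alpha=d/2$, and $(x)_i=x(x+1)\cdots(x+i-1)$. For $U\in SO(d)$, $UP$ is the law of $Ux$ with $x\sim P$. A random rotation is Haar distributed.

\paragraph{Generating Functions}
Give power series in $u\in\R^d$ the inner product in which monomials are orthogonal and $\|u^\beta\|^2=\beta!$. The map $f\mapsto\hat f(u)=\E_{\cN_d}[f(x)e^{\langle u,x\rangle-\|u\|^2/2}]$ sends the Hermite polynomial $He_\beta$ to $u^\beta$. It is therefore an isometry on $L^2(\cN_d)$, and it commutes with rotations. Put
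\[
A_P(u)=\E_{x\sim P}\big[e^{\langle u,x\rangle-\|u\|^2/2}\big],\qquad
\Phi_P(\lambda,u)=e^{\lambda\nabla^2/2}A_P=\sum_{i\ge0}\frac{\lambda^i}{2^i\,i!}\,(\nabla^2)^iA_P(u).
\]
If $dP/d\cN_d\in L^2(\cN_d)$, then $\E_P[f]=\langle\hat f,A_P\rangle$. For $G=\cN(\mu,I+\diag(s))$ with $\|s\|_\infty<1$, Gaussian integration gives $A_G=\prod_j e^{\mu_ju_j+s_ju_j^2/2}$ and
\begin{align}
\|A_G\|^2&=\prod_j(1-s_j^2)^{-1/2}e^{\mu_j^2/(1-s_j)},\label{eq:chi}\\
\log\Phi_G&=\sum_j\left(-\frac12\log(1-\lambda s_j)+\frac{\mu_ju_j+s_ju_j^2/2+\lambda\mu_j^2/2}{1-\lambda s_j}\right).\label{eq:phi}
\end{align}

\paragraph{Harmonic Decomposition}
Let $\cH_\ell$ be the space of homogeneous harmonic polynomials of degree $\ell$ on $\R^d$. We have $\dim\cH_\ell\ge\binom{d+\ell-2}{\ell}\ge\alpha^\ell/\ell!$. Multiplication by $\|u\|^2$ is adjoint to $\nabla^2$, and the polynomials are the orthogonal sum of the spaces $\|u\|^{2i}\cH_\ell$. For $h\in\cH_\ell$ we have $\nabla^2(\|u\|^{2i}h)=4i(\alpha+\ell+i-1)\|u\|^{2i-2}h$, so
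\begin{equation}\label{eq:harm}
\big\|\,\|u\|^{2i}h\,\big\|^2=4^i\,i!\,(\alpha+\ell)_i\,\|h\|^2,\qquad
e^{\lambda\nabla^2/2}\big(\|u\|^{2i}h\big)\equiv(2\lambda)^i(\alpha+\ell)_i\,h\pmod{\|u\|^2}.
\end{equation}

\subsection{Background Facts}

\begin{fact}\label{fact:rot}
Let $d\ge3$, let $g,h\in\|u\|^{2i}\cH_\ell$, and put $F(U)=\langle g,h\circ U^{-1}\rangle$ on $SO(d)$. Then $\|F\|_2=\|g\|\|h\|/\sqrt{\dim\cH_\ell}$. If $\ell\le d-2$ and $p\ge2$, then $\|F\|_p\le p^{2\ell}\|F\|_2$.
\end{fact}

The equality is Schur orthogonality. For the inequality, $SO(d)$ with the Hilbert--Schmidt metric has Ricci curvature $(d-2)/4$ \cite[Appendix F]{AGZ10}. By \cite{BE85,Gro75}, its heat semigroup at time $s$ is a contraction from $L^2$ to $L^p$ when $p-1\le e^{(d-2)s/2}$. Since $F$ is a Laplace eigenfunction with eigenvalue $-\ell(\ell+d-2)/2$, we get $\|F\|_p\le(p-1)^{\ell(\ell+d-2)/(d-2)}\|F\|_2$.

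\begin{fact}[$\eps$-nets \cite{HW87,BEHW89}]\label{fact:net}
For a class of VC dimension at most $D$, an i.i.d.\ sample of size at least $C(D/\eta)\log(2/\eta)$ meets every member of measure at least $\eta$, with probability at least $0.9$.
\end{fact}

\begin{fact}[Duals of extended BCH codes; see {\cite[Chapters 5 and 9]{MS77}}]\label{fact:bch}
For fixed $s\ge1$ and all large $\nu$, there is $\cC\subset\{\pm1\}^{2^\nu}$ with $|\cC|=2^{\nu s+1}$ such that any $2s+1$ coordinates of a uniform element are independent and uniform, and distinct elements differ in at least $2^\nu/3$ positions.
\end{fact}

The distance in Fact~\ref{fact:bch} follows from the Carlitz--Uchiyama bound $2^{\nu-1}-(s-1)2^{\nu/2}$.

\section{SQ Hardness from Matching Partial Traces}\label{sec:generic}

The \emph{order} of a monomial in $(\lambda,u)$ is its total degree, and $[\Phi]_r$ denotes the part of $\Phi$ of order $r$.

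\begin{definition}
Distributions $P,Q$ \emph{agree to order $N$} if $[\Phi_P]_r\equiv[\Phi_Q]_r\pmod{\|u\|^2}$ for all $r\le N$. A Gaussian $\cN(\mu,I+\diag(\sigma)+\tau I)$ is \emph{$m$-tame} if $\mu$ and $\sigma$ are supported on the first $m$ coordinates, $\|\mu\|^2\le m$, $\|\sigma\|_\infty\le1/16$, and $|\tau|\le m/d$.
\end{definition}

\begin{proposition}\label{prop:generic}
Let $C$ be a large absolute constant and $2\le t\le m$. Let $P,Q$ be finite mixtures of $m$-tame Gaussians that agree to order $t-1$. Suppose that $Q$ is rotation invariant and $Q\ge\cN_d/t$ as measures. Let
\begin{equation}\label{eq:nstar}
1\le n\le\left(\frac{d}{Cm^4\log^6(qd)}\right)^t .
\end{equation}
For any queries $f_1,\dots,f_q$, with probability at least $0.99$ over a random rotation $U$, all the values $\E_Q[f_j]$ are valid answers of $\VSTAT(n)$ for $UP$.
\end{proposition}

\begin{corollary}\label{cor:generic}
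In this setting, no algorithm making $q$ queries to $\VSTAT(n)$ distinguishes $Q$ from the rotations of $P$. Suppose also that $P\in\cG(d,k,\Delta)$ has exactly $k\ge C$ components and $\Delta^2\ge C\log k$. Then no such algorithm learns the means of every rotation of $P$, or estimates every rotation within total variation distance $1/2$.
\end{corollary}

\begin{proof}
Fix the algorithm's randomness and answer each query $f$ by $\E_Q[f]$. The queries and the output do not depend on $U$, and with probability $0.99$ the answers are valid for $UP$. This proves the first assertion.

For the others, recall that a uniform unit vector has inner product at least $s>0$ with a fixed unit vector with probability at most $e^{-ds^2/2}$. All means but at most one have norm at least $\Delta/2$; call these \emph{long}. In particular $d\ge m\ge\Delta^2/4$. If $\mu$ is long and $\|y-U\mu\|\le\Delta/4$, then $y$ and $U\mu$ make an angle of at most $\pi/6$. So a fixed list of $k$ vectors is correct with probability at most $ke^{-3d/8}\le0.1$.

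Let $S$ be the set of $x$ with $\|x\|\le2\sqrt d$ and $\langle x,\mu\rangle\ge\Delta\|\mu\|/4$ for some long mean $\mu$. Every weight is at most $0.02$, so $P(S)\ge0.9$. For fixed $x$, $\pr_U[x\in US]\le ke^{-\Delta^2/128}\le0.01$. Hence, with probability at least $0.9$, a fixed hypothesis gives $US$ mass at most $0.1$ and is at distance at least $0.8$ from $UP$.
\end{proof}

The proposition follows from a concentration bound for one query.

\begin{lemma}\label{lem:conc}
Let $P,Q$ be as above, $p\ge\log_2d$, and $d\ge C_0^2m^4p^6$ for a large absolute constant $C_0$. For every bounded $f$, with probability at least $1-2^{-p}$,
\[
\Big|\E_{UP}[f]-\E_Q[f]\Big|\le\big(C_0m^2p^3/\sqrt d\,\big)^t\,\|f\|_{L^2(\cN_d)}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Take $p=\log_2(200qd)$ and $\eta=\sqrt t\,(C_0m^2p^3/\sqrt d)^t$. By \eqref{eq:nstar}, the lemma applies and $1\le n\le1/(4\eta^2)$. For a query $f$, put $g=f-\E_Q[f]$ and $s^2=\E_Q[g^2]$. Since $|g|\le1$ and $\cN_d\le tQ$, both $g$ and $g^2$ have norm at most $\sqrt t\,s$ in $L^2(\cN_d)$. So with probability $0.99$, for all $q$ queries,
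\[
\Big|\E_{UP}[g]\Big|\le\eta s,\qquad \E_{UP}[g^2]\ge s^2-\eta s .
\]
If $s\le4\eta$, the error is at most $4\eta^2\le1/n$. Otherwise $\Var_{UP}[f]\ge s^2-\eta s-\eta^2s^2\ge s^2/2$, and the error is at most $s/(2\sqrt n)\le\sqrt{\Var_{UP}[f]/n}$.
\end{proof}

\subsection{Concentration: Proof of Lemma~\ref{lem:conc}}

Normalize $\|\hat f\|=1$. Write $A=A_P-A_Q=\sum_{i,\ell}A_{i,\ell}$, where $A_{i,\ell}=\|u\|^{2i}h_{i,\ell}$ and $h_{i,\ell}\in\cH_\ell$. As $UQ=Q$, the quantity to be bounded is $F(U)=\langle\hat f,A\circ U^{-1}\rangle$. Let $F_{i,\ell}$ be the contribution of $A_{i,\ell}$. By \eqref{eq:harm},
\begin{equation}\label{eq:modu}
\Phi_P-\Phi_Q\equiv\sum_{i,\ell}(2\lambda)^i(\alpha+\ell)_i\,h_{i,\ell}\pmod{\|u\|^2}.
\end{equation}
Agreement to order $t-1$ therefore gives $h_{i,\ell}=0$ for $i+\ell<t$.

\medskip\noindent\textbf{High degrees.}
Let $G$ be $m$-tame and $s_j=\sigma_j+\tau$, so that $|s_j|\le1/8$. The series $A_G(2u)$ corresponds to the parameters $2\mu$ and $4s$. By \eqref{eq:chi}, its squared norm is at most $\exp(16\sum_js_j^2+8m)\le e^{10m}$. Put $J=\lceil8m+tp\rceil\le6mp$. The part of $A$ of degree above $J$ has norm at most $2\cdot2^{-J}e^{5m}\le2d^{-t}$. This bounds its contribution to $F(U)$ for every $U$.

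\medskip\noindent\textbf{Low degrees.}
In \eqref{eq:phi}, the variables $u_j$ with $j>m$ enter only through $\sum_{j>m}u_j^2$. Replace this sum by $-\sum_{j\le m}u_j^2$. We obtain a function $\tilde\Phi_G(\lambda,u_1,\dots,u_m)$ congruent to $\Phi_G$ modulo $\|u\|^2$. We have $\sum_j|s_j|\le17m/16$ and $\|\mu\|_1\le m$. So on the complex polydisc $|\lambda|,|u_j|\le1/m$,
\[
|\log\tilde\Phi_G|\le\tfrac87\left(\tfrac{17}{32}+1+\tfrac1{16}+\tfrac1{32}+\tfrac12\right)\le3 .
\]
The corresponding combination $\tilde\Phi_P-\tilde\Phi_Q$ is thus at most $2e^3\le41$ in modulus. By Parseval's identity on the torus, its part of degree $i$ in $\lambda$ and $\ell$ in $u$ has norm at most $41m^{i+\ell}\sqrt{\ell!}$. By \eqref{eq:modu}, the orthogonal projection of this part onto $\cH_\ell$ is $2^i(\alpha+\ell)_ih_{i,\ell}$. Now \eqref{eq:harm} gives
\[
\|A_{i,\ell}\|\le41\,m^{i+\ell}\sqrt{i!\,\ell!/\alpha^i}.
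\]
Let $2i+\ell\le J$, and note that $J\le d-2$. By Fact~\ref{fact:rot} and $\dim\cH_\ell\ge\alpha^\ell/\ell!$,
\[
\|F_{i,\ell}\|_p\le41\,p^{2\ell}m^{i+\ell}\,\frac{\sqrt{i!}\;\ell!}{\alpha^{(i+\ell)/2}}\le41\,\theta^{i+\ell},\qquad
\theta:=\frac{p^2mJ}{\sqrt\alpha}\le\frac{9m^2p^3}{\sqrt d}\le\frac14 .
\]
Hence $\|F\|_p\le2d^{-t}+41\sum_{r\ge t}(r+1)\theta^r\le2d^{-t}+82(2\theta)^t$. Markov's inequality gives $|F|\le2\|F\|_p$ with probability at least $1-2^{-p}$.\qed

\section{Common Covariance: Proof of Theorem~\ref{thm:common-inf}}\label{sec:common}

\begin{theorem}[SQ Lower Bound: Common Covariance]\label{thm:common}
Let $C$ be a large absolute constant. Suppose that $\Delta^2\ge C\log k$, $d\ge C\Delta^2$, and the integer $t$ satisfies
\[
2\le t\le\Delta^2,\qquad k\ge(C\Delta^2/t)^{t-1}.
\]
There is $P\in\cG(d,k,\Delta)$, with exactly $k$ components and a common covariance $\frac{15}{16}I\preceq\Sigma\preceq I$, such that the following holds. Any algorithm that distinguishes $\cN_d$ from the rotations of $P$ with $q$ queries to $\VSTAT(n)$ has
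\[
n\ge\left(\frac{d}{C\Delta^8\log^6(qd)}\right)^t.
\]
The same bound holds for learning the means, and for density estimation within total variation distance $1/2$.
\end{theorem}

Let $\cW$ be the space of functions on $\R^m$ that are polynomials of degree at most $t-1$ in the $m+1$ quantities $x_1,\dots,x_m,\|x\|^2$. A probability measure \emph{integrates $\cW$} if it gives every member of $\cW$ the same expectation as $\cN_m$.

\begin{proposition}\label{prop:points}
Let $C_1$ be a large absolute constant, $2\le t\le m$, $m\ge C_1\log k$, and $k\ge(C_1m/t)^{t-1}$. There is a measure on $k$ points $x_1,\dots,x_k\in\R^m$ that integrates $\cW$, has weights $w_i\ge0.99/k$, and satisfies $\|x_i\|^2\le2m$ and $\|x_i-x_j\|^2\ge m$ for $i\ne j$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Apply Proposition~\ref{prop:points} with $m=\lceil16\Delta^2\rceil$. For $x\in\R^m$, let $G_x=\cN(x/4,\frac{15}{16}I_m)\otimes\cN_{d-m}$, and put $P=\sum_iw_iG_{x_i}$. The components are $m$-tame and their means are $\Delta$-separated.

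By \eqref{eq:phi}, $\log\Phi_{G_x}$ is affine in $(x,\|x\|^2)$ and has no term of order zero. So for $r\le t-1$, the coefficients of $[\Phi_{G_x}]_r$ lie in $\cW$ as functions of $x$. The average of $G_x$ over $x\sim\cN_m$ is $\cN_d$. Hence $P$ and $Q=\cN_d$ agree to order $t-1$, and Corollary~\ref{cor:generic} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common-inf}]
Here $C$ is the constant of Theorem~\ref{thm:common}; the constant of Theorem~\ref{thm:common-inf} is taken much larger. The lower bound is trivial if $d<C\Delta^2$.

If $\Delta=k^\eps$ and $t=\lceil1/(2\eps)\rceil$, then $2\eps(t-1)<1$, so the hypothesis holds for large $k$. In general put $\Lambda=\Delta^2/\log k$ and $\kappa=\log k/\log\Lambda\ge1$. If $\kappa<2$, take $t=2$. Otherwise take $t=\lfloor\kappa/2\rfloor+1$. Then $C\Delta^2/t\le2C\Lambda\log\Lambda\le\Lambda^2$ and $\Lambda^{2(t-1)}\le k$, as required.

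For optimality, $t'=2\lceil2\kappa\rceil$ satisfies $t'\le\log k$ and $k^{1/t'}\le\Lambda^{1/4}$. Thus $4\sqrt{t'}k^{1/t'}\le\Delta$, and Proposition~\ref{prop:test} gives a test with exponent $t'=O(\kappa)$.
\end{proof}

\subsection{Moment Matching: Proof of Proposition~\ref{prop:points}}

We have $D:=\dim\cW\le\binom{m+t}{t-1}\le(4em/t)^{t-1}$. Let $\varphi(x)\in\R^{D-1}$ list an orthonormal basis of the mean-zero part of $\cW$ in $L^2(\cN_m)$, and put $\delta=9^{-(t-1)}/4$.

For a unit vector $v$, the polynomial $g=\langle v,\varphi\rangle$ has mean zero, norm one, and degree at most $2(t-1)$. Gaussian hypercontractivity gives $\|g\|_4\le3^{t-1}$, so H\"older's inequality gives $\|g\|_1\ge\|g\|_4^{-2}\ge4\delta$. Therefore
\[
2\delta\le\E[\max(g,0)]\le\delta+\sqrt{\pr[g\ge\delta]},
\]
and $\pr[g\ge\delta]\ge\delta^2$. The sets $\{g\ge\delta\}$ have VC dimension at most $D$, since $g-\delta\in\cW$.

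Draw $x_1,\dots,x_k$ independently from $\cN_m$ and let $\bar\varphi=\frac1k\sum_i\varphi(x_i)$. By hypothesis, $k$ exceeds a large multiple of $D/\delta^3$. So each of the following has probability at least $0.9$.
\begin{enumerate}[label=(\alph*)]
\item For every unit $v$, some $i$ has $\langle v,\varphi(x_i)\rangle\ge\delta$. This is Fact~\ref{fact:net}.
\item $\|\bar\varphi\|\le\delta/100$. This follows from $\E\|\bar\varphi\|^2\le D/k$.
\item The required bounds on $\|x_i\|$ and $\|x_i-x_j\|$ hold. Each fails with probability $e^{-\Omega(m)}$.
\end{enumerate}
Fix points with all three properties. By (a) and separation of convex sets, the convex hull of the $\varphi(x_i)$ contains the ball of radius $\delta$ about the origin. By (b), $-99\bar\varphi=\sum_iw_i'\varphi(x_i)$ for a probability vector $w'$. The weights $w_i=0.99/k+0.01w_i'$ then satisfy $\sum_iw_i\varphi(x_i)=0$.\qed

\subsection{Exact Exponents at Large Separation}

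\begin{proposition}\label{prop:small}
Let $t\in\{4,6\}$, let $k$ be large, and let $\Delta=ck^{1/(t-2)}$ for a small absolute constant $c$. For $d\ge C\Delta^2$, the testing bound of Theorem~\ref{thm:common} holds with this $t$ for some common covariance mixture in $\cG(d,k,\Delta)$.
\end{proposition}

\begin{proof}
Let $m$ be a power of $4$ in $[32\Delta^2,128\Delta^2]$. For $t=4$, let $Y=\{\pm e_1,\dots,\pm e_m\}$. For $t=6$, let $Y$ consist of the vectors of $m/2+1$ mutually unbiased bases of $\R^m$ \cite{CCKS97} and their negatives. Then $Y$ is a spherical $(t-1)$-design. (For $t=6$ this is the usual criterion that the average of $\langle y,y'\rangle^4$ equals $3/(m(m+2))$.) Also $|Y|=O(m^{t/2-1})$, and distinct points have inner product at most $1/2$.

We pass to a Gaussian design by radial quadrature, as in \cite[Proposition 3.2]{Dil25}. Let $(r_j^2,\omega_j)_{j\le t/2}$ be the Gauss quadrature of $\chi^2_m$, which is exact up to degree $t-1$. The moments of $(\chi^2_m-m)/\sqrt{2m}$ converge to Gaussian moments, so $r_j^2=m+O(\sqrt m)$ and $\omega_j=\Omega(1)$. Take independent random rotations $U_j$ of $\R^m$, and give the point $r_jU_jy$ weight $\omega_j/|Y|$. This weight is at least $1/k$ when $c$ is small.

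The measure integrates $\cW$. Indeed, the average of a member of $\cW$ over $rU_jY$ equals its average over the sphere of radius $r$, which is a polynomial of degree at most $t-1$ in $r^2$. With high probability, inner products between different copies $U_jY$ are also at most $1/2$, so all squared distances are at least $m/2\ge16\Delta^2$. Conclude as in the proof of Theorem~\ref{thm:common}.
\end{proof}

By Proposition~\ref{prop:test}, these exponents are exact for $4\sqrt t\,k^{1/t}\le\Delta\le ck^{1/(t-2)}$.

\section{The Exact Exponent: Proof of Theorem~\ref{thm:exact-inf}}\label{sec:exact}

In this section $t\ge4$ is a fixed even integer, $N=t-1$, and implied constants depend only on $t$.

\begin{theorem}[SQ Lower Bound: Exact Exponent]\label{thm:exact}
There is $c=c(t)>0$ such that the following holds. Let $k\ge1/c$, $d\ge k^{8/(t-2)}/c$, $\gamma\in(0,1]$, and $\Delta=c\sqrt\gamma\,k^{1/(t-2)}$, and assume $\Delta^2\ge(\log k)/c$. There is $P\in\cG(d,k,\Delta)$ with exactly $k$ components, $\|\mu_i\|\le\sqrt k$, and $(1-\gamma)I\preceq\Sigma_i\preceq I$, such that any algorithm that learns the means of the rotations of $P$ with $q$ queries to $\VSTAT(n)$ has
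\[
n\ge\frac{c\,d^{\,t}}{k^{16}\log^{6t}(qd)} .
\]
The same bound holds for density estimation within total variation distance $1/2$.
\end{theorem}

Theorem~\ref{thm:exact-inf}(i) follows by taking $\gamma=c^{-2}k^{2\eps-2/(t-2)}$; it is trivial for smaller $d$. Part (ii) is Theorem~\ref{thm:learn} with $R=k$. The lower bound rests on the following construction.

\begin{proposition}\label{prop:hard}
With the parameters of Theorem~\ref{thm:exact}, there are $M=\Theta(k^{2/(t-2)})$ and finite mixtures $P,Q$ of $M$-tame Gaussians such that:
\begin{enumerate}[label=(\roman*)]
\item $P\in\cG(d,k,\Delta)$ has exactly $k$ components, $\|\mu_i\|\le\sqrt k$, and $(1-\gamma)I\preceq\Sigma_i\preceq I$;
\item $Q$ is rotation invariant and $Q\ge\cN_d/t$;
\item $P$ and $Q$ agree to order $t-1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Corollary~\ref{cor:generic}, and note that $M^{4t}=O(k^{8t/(t-2)})=O(k^{16})$.
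\end{proof}

We first build a mixture that agrees with a rotation invariant one but has repeated means. We then separate the means.

\subsection{Moment Matching with Few Signs}\label{sec:signs}

The building block is a univariate mixture whose mean and variance are affine in a string of signs. It is constructed in Appendix~\ref{app:gadget}.

\begin{lemma}\label{lem:gadget}
For every $J\ge3$ there are $L$, nonzero reals $a_1,\dots,a_L$, and reals $b_1,\dots,b_L$ with the following properties. For $y$ uniform in $\{\pm1\}^L$, put
\[
\mu(y)=\sum_la_ly_l,\qquad\sigma(y)=\sum_l(b_ly_l-a_l^2),\qquad g_y(v)=e^{\mu(y)v+\sigma(y)v^2/2}.
\]
\begin{enumerate}[label=(\roman*)]
\item $|\mu(y)|\le1$ and $-1/16\le\sigma(y)\le0$ for all $y$.
\item $\E[g_y(v)]\equiv1\pmod{v^{J+1}}$.
\item Modulo $v^{J+1}$, every polynomial equals $\E[\xi(y)g_y(v)]$ for some affine function $\xi$.
\end{enumerate}
\end{lemma}

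Fix this block with $J=2N$. There are affine functions $\xi_1,\dots,\xi_N$ such that
\begin{equation}\label{eq:tilt}
\zeta_y(\lambda):=\sum_{r=1}^N\lambda^r\Big(\tfrac12\mu(y)^2\sigma(y)^{r-1}+\xi_r(y)\Big)
\quad\text{satisfies}\quad
\E\big[e^{-\zeta_y(\lambda)}g_y(v)\big]\equiv1
\end{equation}
modulo $\lambda^{N+1}$ and $v^{2N+1}$. Indeed, the coefficient of $\lambda^0$ is correct by (ii). The coefficient of $\lambda^r$ is $-\E[\xi_r(y)g_y(v)]$ plus a series determined by $\xi_1,\dots,\xi_{r-1}$, so (iii) lets us choose the $\xi_r$ in turn.

Let $m\le d$. For $z=(z_1,\dots,z_m)\in(\{\pm1\}^L)^m$, let $\mu_z,\sigma_z\in\R^d$ have entries $\mu(z_i),\sigma(z_i)$ for $i\le m$ and zero elsewhere. Put
\[
G_{z,\tau}=\cN\big(\mu_z,\,I+\diag(\sigma_z)+\tau I\big),\qquad\Phi_z=\Phi_{G_{z,0}},\qquad\zeta_z=\sum_{i\le m}\zeta_{z_i}.
\]
Let $H=C_2m$ for a large constant $C_2=C_2(t)$, and assume $d\ge32NH$. For $j=0,\dots,N$ let $\tau_j=-jH/\alpha$, so that $-1/16\le\tau_j\le0$. Define
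\[
B(\lambda)=\frac1t\sum_{j=0}^N(1+\lambda\tau_j)^{\alpha+N-1}=\sum_bB_b\lambda^b,\qquad
W_z(\lambda)=e^{-\zeta_z(\lambda)}B(\lambda)=\sum_bW_b(z)\lambda^b .
\]
Finally, define $w_0(z),\dots,w_N(z)$ as the solution of the Vandermonde system
\begin{equation}\label{eq:weights}
\binom{\alpha+N-1}{b}\sum_{j=0}^Nw_j(z)\,\tau_j^b=W_b(z),\qquad b=0,\dots,N.
\end{equation}

\begin{lemma}\label{lem:agree}
For all $z$ we have $\sum_jw_j(z)=1$ and $w_j(z)\ge0.999/t$. If $z$ is random and any $N$ of its $mL$ signs are independent and uniform, then
\[
P_0=\E_z\Big[\sum_jw_j(z)\,G_{z,\tau_j}\Big]\qquad\text{and}\qquad Q_0=\frac1t\sum_j\cN\big(0,(1+\tau_j)I\big)
\]
agree to order $N$.
\end{lemma}

\begin{proof}
\textbf{The weights.}
The equation for $b=0$ says that the weights sum to one. Subtracting the corresponding equations for $B$ gives
\[
\sum_j\Big(w_j(z)-\frac1t\Big)(-j)^b=\frac{\alpha^b}{\binom{\alpha+N-1}{b}}\cdot\frac{W_b(z)-B_b}{H^b}.
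\]
The first factor is at most $b!$. We have $B_b=O(H^b)$, and the coefficient of $\lambda^r$ in $e^{-\zeta_z}$ is $O(m^r)$ for $r\le N$. So the right side is $O(m/H)$, with a constant independent of $C_2$. The matrix $((-j)^b)$ is invertible and depends only on $t$. Hence $|w_j(z)-1/t|\le0.001/t$ once $C_2$ is large.

\medskip\noindent\textbf{The effect of $\tau$.}
Adding $\tau I$ to the covariance multiplies $A_G$ by $e^{\tau\|u\|^2/2}$. By \eqref{eq:harm}, multiplying $\|u\|^{2i}h$, with $h\in\cH_\ell$, by $(\tau\|u\|^2/2)^b/b!$ multiplies its image under $e^{\lambda\nabla^2/2}$ by $(\tau\lambda)^b(\alpha+i+\ell)_b/b!$, modulo $\|u\|^2$. That image has order $i+\ell$. Therefore
\begin{equation}\label{eq:shift}
[\Phi_{G_{z,\tau}}]_r\equiv\sum_{b=0}^r\binom{\alpha+r-1}{b}(\tau\lambda)^b\,[\Phi_z]_{r-b}\pmod{\|u\|^2}.
\end{equation}
For $r\le N$, the identity $\binom{x-1}{b}=(1-b/x)\binom xb$ gives
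\[
\binom{\alpha+r-1}{b}=p_r(b)\binom{\alpha+N-1}{b},\qquad p_r(b):=\prod_{i=r}^{N-1}\Big(1-\frac b{\alpha+i}\Big).
\]
Note that $p_r$ is a polynomial of degree $N-r$. Let $\partial=\lambda\frac{\partial}{\partial\lambda}$, so that $\partial\lambda^b=b\lambda^b$. By \eqref{eq:weights} and \eqref{eq:shift}, $\sum_jw_j(z)[\Phi_{G_{z,\tau_j}}]_r$ is congruent to
\[
\Psi_r(z):=\sum_{b=0}^rp_r(b)\,W_b(z)\,\lambda^b\,[\Phi_z]_{r-b}=\big[(p_r(\partial)W_z)\,\Phi_z\big]_r .
\]

\medskip\noindent\textbf{The coefficients of $\Psi_r$ have degree at most $N$ in $z$.}
Abbreviate $\mu_i=\mu(z_i)$ and $\sigma_i=\sigma(z_i)$; both are affine in the signs. By \eqref{eq:phi} and \eqref{eq:tilt}, up to order $N$,
\[
\log\Phi_z-\zeta_z=\sum_{i\le m}\Big(-\frac12\log(1-\lambda\sigma_i)+\frac{\mu_iu_i+\sigma_iu_i^2/2}{1-\lambda\sigma_i}-\sum_{b=1}^N\lambda^b\xi_b(z_i)\Big).
\]
In every term, the degree in $z$ is at most the order. Products preserve this property, so $[e^{-\zeta_z}\Phi_z]_o$ has degree at most $o$ for all $o\le N$.

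By the Leibniz rule, $p_r(\partial)W_z=e^{-\zeta_z}V_z$, where $V_z$ is a linear combination of products of one series $\partial^iB$ and at most $N-r$ series $\partial^{i'}\zeta_z$. The coefficient of $\lambda^b$ in $\zeta_z$ has degree at most $b+1$. So the coefficient of $\lambda^b$ in $V_z$ has degree at most $b+N-r$. It follows that $\Psi_r=[V_z\cdot e^{-\zeta_z}\Phi_z]_r$ has degree at most $(b+N-r)+(r-b)=N$.

\medskip\noindent\textbf{The expectation.}
We may thus compute $\E[\Psi_r(z)]$ with $z$ uniform on the whole cube. The blocks $z_i$ are then independent, and $A_{G_{z,0}}=\prod_ig_{z_i}(u_i)$. By \eqref{eq:tilt}, for $b\le N$ we get $\E[W_b(z)A_{G_{z,0}}]=B_b$ up to terms of degree above $2N$ in $u$. For $o\le N$, $[\Phi_z]_o$ is a linear function of the terms of $A_{G_{z,0}}$ of degree at most $2N$. Hence $\E[W_b(z)[\Phi_z]_o]$ equals $B_b$ if $o=0$ and vanishes otherwise. So
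\[
\E[\Psi_r(z)]=p_r(r)B_r\lambda^r=\frac1t\sum_j\binom{\alpha+r-1}{r}(\tau_j\lambda)^r .
\]
This is congruent to $[\Phi_{Q_0}]_r$, by \eqref{eq:shift} with $\Phi_z$ replaced by $1$.
\end{proof}

\subsection{Separating the Means: Proof of Proposition~\ref{prop:hard}}

Let $s=t/2-1$, so that $N=2s+1$. Let $\nu$ be the largest integer for which $K:=t\,2^{\nu s+1}\le k/(1000t)$. Then $h:=\lfloor k/K\rfloor$ satisfies $1000t\le h=O(1)$. Put $m=\lfloor2^\nu/L\rfloor=\Theta(k^{2/(t-2)})$, and restrict the code $\cC$ of Fact~\ref{fact:bch} to its first $mL$ positions. Distinct codewords still differ in at least $mL/4$ positions, hence in at least $m/4$ blocks.

For a string $z^0\in\{\pm1\}^{mL}$ chosen below, let $z=z^0y$ be the coordinatewise product with a uniform $y\in\cC$. Lemma~\ref{lem:agree} applies to this $z$. It gives a mixture $P_0$ with $K$ components, indexed by pairs $(y,j)$.

For $G=\cN(\mu,I+S)$, let $G^\rho=\cN(\rho\mu,I+\rho^2S)$, so that $A_{G^\rho}(u)=A_G(\rho u)$. Put $\rho(\theta)=\sqrt\gamma\,(3+\cos\theta)/4$. Fix angles $\theta_0,\dots,\theta_N$ that, together with $\pi$, are linearly independent over $\mathbb Q$. Choose integers $h_{y,j}\in\{h,h+1\}$ with sum $k$. Obtain $P$ from $P_0$ by replacing the component $G$ with index $(y,j)$ by the uniform mixture of
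\[
G^{\rho(\theta_j+2\pi i/h_{y,j})},\qquad i=1,\dots,h_{y,j}.
\]
Obtain $Q$ from $Q_0$ in the same way, with $h$ pieces for each component. All components are $M$-tame for $M=\lceil2NH\rceil$. Item (ii) holds because $\tau_0=0$.

\medskip\noindent\textbf{Proof of (iii).}
For $b\le2N$, the function $\rho(\theta)^b$ is a trigonometric polynomial of degree less than $h$. Its average over any $h$ or $h+1$ equally spaced angles is therefore its average $\bar\rho_b$ over the circle. So the degree-$b$ part of $A_P-A_Q$ is $\bar\rho_b$ times that of $A_{P_0}-A_{Q_0}$. By \eqref{eq:modu}, agreement to order $N$ means that the components in $\|u\|^{2i}\cH_\ell$ vanish for $i+\ell\le N$. These have degree at most $2N$, so (iii) follows from Lemma~\ref{lem:agree}.

\medskip\noindent\textbf{Proof of (i).}
There are exactly $k$ components, each of weight at least $0.999/(K(h+1))\ge0.99/k$. Each mean has squared norm at most $m\le k$. Each covariance is $I+\rho^2S$ with $-I/8\preceq S\preceq0$ and $\rho^2\le\gamma$.

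It remains to choose $z^0$ so that the means are separated. The values $\rho/\sqrt\gamma$ lie in a finite subset of $[1/2,1]$ that depends only on $t$. By the choice of the angles, different components with the same codeword have different values of $\rho$. Take two components, with codewords $y,y'$ and scales $\rho,\rho'$. The $i$-th coordinate of the difference of their means is
\[
\sum_{l=1}^La_l\,(\rho y_{il}-\rho'y'_{il})\,z^0_{il}.
\]
If $\rho\ne\rho'$, every coefficient of this linear form in $z^0$ has size $\Omega(\sqrt\gamma)$. If $\rho=\rho'$, then $y\ne y'$, and at least $m/4$ blocks $i$ contain a coefficient of that size.

Choose $z^0$ uniformly. A linear form in uniform signs is, in absolute value, at least its largest coefficient with probability at least $1/2$. The blocks are independent, so the squared distance is $\Omega(\gamma m)$ except with probability $e^{-\Omega(m)}$. There are at most $k^2=m^{O(1)}$ pairs. Hence some $z^0$ gives separation $\Omega(\sqrt{\gamma m})\ge\Delta$ for all of them.\qed

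\appendix

\section{Omitted Proofs from Section~\ref{sec:signs}}\label{app:gadget}

Let $c_r(a,b)$ be the coefficient of $v^r$ in $\log\cosh(av+bv^2/2)$. It is a polynomial, and $c_r(\rho a,\rho^2b)=\rho^rc_r(a,b)$.

\begin{claim}\label{clm:signs}
For every $r\ge3$, $c_r$ takes both signs on $\{a\ne0\}$.
\end{claim}

\begin{proof}
The product formula for $\cosh$ gives $\log\cosh w=\sum_{i\ge2\text{ even}}\beta_iw^i$, where
\[
\beta_i=(-1)^{i/2+1}\,\frac2i\Big(\frac2\pi\Big)^iZ_i,\qquad Z_i=\sum_{j\ge1}(2j-1)^{-i}\in[1,\pi^2/8].
\]
For odd $r$, the polynomial $c_r$ is odd in $a$ and contains the nonzero term $\beta_{r-1}(r-1)a^{r-2}b/2$. So it takes both signs.

For even $r\ge4$, put $E_i=\frac r{r-i}\binom{r-i}{i}$. Expanding the powers of $v+(2x/\pi)v^2$ gives
\[
\frac{c_r(1,4x/\pi)}{\beta_r}=\sum_{0\le j\le r/4}(-1)^jT_j,\qquad T_j=E_{2j}\,x^{2j}\,\frac{Z_{r-2j}}{Z_r}.
\]
At $x=0$ the sum is $1$. Now take $x^2=2/E_2=4/(r(r-3))$, so that $T_1\ge2$. Since
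\[
\frac{E_{i+1}}{E_i}=\frac{(r-2i)(r-2i-1)}{(i+1)(r-i-1)}\le\frac{r-2i}{i+1},
\]
for $j\ge1$ we have $T_{j+1}\le\frac{(r-4)^2}{12}\,x^2\,\frac{\pi^2}8\,T_j\le\frac5{12}T_j$. The alternating sum is therefore at most $1-\frac7{12}T_1<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
All pairs $(a,b)$ below have $a\ne0$. Let $\psi(a,b)=(c_3,\dots,c_J)\in\R^{J-2}$. We have
\[
\log\E[g_y(v)]=\sum_l\sum_{r\ge3}c_r(a_l,b_l)v^r,\qquad
\E[y_l\,g_y(v)]=\tanh(a_lv+b_lv^2/2)\,\E[g_y(v)].
\]
So (ii) says that $\sum_l\psi(a_l,b_l)=0$. Given (ii), item (iii) holds if the series $\tanh(a_lv+b_lv^2/2)$ span $v,\dots,v^J$ modulo $v^{J+1}$.

We first prove:
\begin{quote}
$(*)$ For every bounded $X\subset\R^{J-2}$, each point of $X$ is a sum of values of $\psi$, where the number and the size of the pairs used are bounded in terms of $X$.
\end{quote}
Every nonzero linear functional of $\psi$ is unbounded below. To see this, apply Claim~\ref{clm:signs} to the largest index it involves and let $\rho\to\infty$. Two things follow. The convex cone generated by the values of $\psi$ is all of $\R^{J-2}$. Also, the partial derivatives of $\psi$, taken over all pairs, span $\R^{J-2}$.

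By the second, the map $\sum_{l\le J-2}\psi(a_l,b_l)$ is a submersion at some point. The image of a compact neighborhood of that point contains a ball, say with center $x$ and radius $\delta$. By the first, $-x=\sum_i\eta_i\psi_i$ for finitely many values $\psi_i$ of $\psi$ and some $\eta_i\ge0$. Sums of $T$ points of the ball and $\lfloor T\eta_i\rfloor$ copies of each $\psi_i$ cover a ball of radius $T\delta$ whose center has norm at most $\sum_i\|\psi_i\|$. Taking $T$ large proves $(*)$.

We now choose the pairs in three groups. The coefficient of $v^r$ in $\tanh(av+bv^2/2)$ is a nonzero polynomial for every $r\ge1$: it contains $a^r$ for odd $r$ and $a^{r-2}b$ for even $r$. These polynomials have distinct weighted degrees, so they are linearly independent. Hence finitely many pairs give the spanning property. These form the first group.

The second group consists of $h$ copies of $(h^{-1/4},0)$. It contributes $\sqrt h$ to $\sum_la_l^2$, and its contribution to $\sum_l\psi(a_l,b_l)$ is bounded independently of $h$. The third group, given by $(*)$, makes $\sum_l\psi(a_l,b_l)=0$.

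The sum $\sum_l|b_l|$ is bounded independently of $h$, so $\sigma\le0$ for large $h$. Finally, replace every pair by $(\rho a_l,\rho^2b_l)$ with $\rho>0$ small. This gives (i) and preserves (ii) and (iii).
\end{proof}

\section{Matching SQ Upper Bounds}\label{app:upper}

These bounds use standard techniques. We include proofs because the exact relation between $t$ and $\Delta$ matters here. We count only queries and make no claim about running time.

\subsection{Testing}

\begin{proposition}\label{prop:test}
Let $t\le k$ be even and $\Delta\ge4\sqrt t\,k^{1/t}$. Then $O(d^t)$ queries to $\VSTAT\big(Ck^2+(Cdt\log(dk))^t\big)$ distinguish $\cN_d$ from $\cG(d,k,\Delta)$, where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
Let $T$ be a large constant multiple of $\sqrt{t\log(dk)}$. Query $\pr[|x_j|>T/2]$ for every $j$, to accuracy $0.1/k$. Under $\cN_d$ these probabilities are at most $0.01/k$. If some mean has a coordinate larger than $T/2$ in absolute value, one of them is at least $0.49/k$, and we reject.

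Otherwise, consider a monomial of degree $t$, and set it to zero whenever one of its variables exceeds $T$ in absolute value. By Cauchy--Schwarz, its expectation changes by at most $T^t(2te^{-T^2/8})^{1/2}\le d^{-t/2}/10$. So the oracle gives every entry of $\E[x^{\otimes t}]$ within $d^{-t/2}/5$, and the whole tensor within $1/5$ in Frobenius norm.

Some mean has norm at least $\Delta/2$. In its direction $v$, Jensen's inequality gives
\[
\E_P\langle x,v\rangle^t\ge\frac{0.99}k\Big(\frac\Delta2\Big)^t\ge t^{t/2}+1\ge\E_{\cN_d}\langle x,v\rangle^t+1 .
\]
The two tensors are thus at Frobenius distance at least $1$.
\end{proof}

\subsection{Learning}

The algorithm is a variant of the multifilter of \cite{DKS18}. The overlapping splits and the potential function are taken from there.

\begin{theorem}\label{thm:learn}
For every even $t\ge2$ there is $C=C(t)$ such that the following holds. Let $R\ge\max(k,C)$, $d\ge2$, and $\Delta\ge Ck^{1/t}\sqrt{\log R}$. The means of any $P\in\cG(d,k,\Delta)$ with $\max_i\|\mu_i\|\le R$ can be learned with $R^{O(t)}d^t$ queries to $\VSTAT(R^{O(t)}(d\log d)^t)$.
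\end{theorem}

\begin{proof}
Write $P=\sum_iw_iP_i$, $\beta=R^{-4t}$, and $b=10\sqrt{t\log R}$. For a set $S$, let $\bar x_S=\E_P[x\mid S]$ and $M_S(v)=\E_P[\langle x-\bar x_S,v\rangle^t\mid S]$. All probabilities are estimated within $\beta/100$. Starting from $S=\R^d$, process each set as follows.
\begin{enumerate}
\item If the estimate of $P(S)$ is below $0.4/k$, discard $S$. Otherwise $P(S)\ge1/(3k)$.
\item Estimate $\bar x_S$ within distance $1$, and $M_S(v)$ within $1$ for all unit $v$. Let $v$ maximize the estimate of $M_S$.
\item For $\theta\in b\mathbb Z\cap[-4R,4R]$, let $S_1=S\cap\{\langle x,v\rangle\le\theta+b\}$ and $S_2=S\cap\{\langle x,v\rangle>\theta-b\}$. If for some $\theta$ the estimate of $P(S)^2-P(S_1)^2-P(S_2)^2$ is at least $\beta$, replace $S$ by $S_1$ and $S_2$. Otherwise declare $S$ final and record the estimate of $\bar x_S$.
\end{enumerate}

\noindent\textbf{Cost.}
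For Step 2 it suffices to know $\E_P[1_S\,x^{\otimes j}]$ for $j\le t$ with entrywise error $d^{-t/2}R^{-O(t)}$. Truncate the variables at $R+O_t(\sqrt{\log(dR)})$ as in the previous proof. Then the stated oracle has this accuracy. Each split lowers $\sum_SP(S)^2$ by at least $\beta/2$, so there are at most $2/\beta$ splits. This gives the query bound.

\medskip\noindent\textbf{Every component survives.}
For component $i$, follow $S_1$ if $\langle\mu_i,v\rangle\le\theta$ and $S_2$ otherwise. Each split loses at most $e^{-b^2/2}=R^{-50t}$ of the mass of $P_i$. So this branch is never discarded, and it ends in a final set with $P_i(S)\ge1/2$.

\medskip\noindent\textbf{Final sets have bounded moments.}
Let $S$ be final and $X=\langle x,v\rangle$. Put $g(y)=P(X>y\mid S)$ and $\beta'=18k^2\beta$. Since no split was made, $1-(1-g(\theta+b))^2-g(\theta-b)^2\le\beta'$ for every $\theta$ in the grid. Hence
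\[
g(\theta+b)\le g(\theta-b)^2+\beta',\qquad 1-g(\theta-b)\le(1-g(\theta+b))^2+\beta'.
\]
Let $y_0$ be a conditional median of $X$; note that $|y_0|\le2R$. Iterating these inequalities outward from $y_0$ gives, for all $y\ge0$,
\[
P\big(|X-y_0|>y,\ |X|\le3R\ \big|\ S\big)\le4\cdot2^{-y/(2b)}+4\beta'.
\]
By Gaussian tails, the range $|X|>3R$ contributes at most $1$ to the $t$-th moment. Thus
\[
\E\big[|X-y_0|^t\mid S\big]\le O_t(b^t)+4\beta'(5R)^t+1=O_t(b^t).
\]
So $M_S(v)=O_t(b^t)$. By the choice of $v$, the same holds in every direction.

\medskip\noindent\textbf{Accuracy.}
Suppose $S$ is final and $w_iP_i(S)\ge P(S)/(4k)$. Let $v'$ be the direction of $\mu_i-\bar x_S$. Since $P_i(S)\ge1/(12k^2)\ge2e^{-b^2/2}$, at least half of the $P_i$-mass of $S$ has $\langle x-\mu_i,v'\rangle\ge-b$. Therefore
\[
\frac1{8k}\max\big(\|\mu_i-\bar x_S\|-b,\,0\big)^t\le M_S(v')=O_t(b^t),
\]
and the recorded vector is within $O_t(bk^{1/t})\le\Delta/10$ of $\mu_i$. Every final set has such an index $i$, by averaging. Every index $i$ has such a final set, since its branch ends with $w_iP_i(S)\ge0.49/k$. So a maximal $(\Delta/2)$-separated subset of the recorded vectors consists of exactly one vector within $\Delta/10$ of each mean.
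\end{proof}

\end{document}
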